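# Evaluating MNLs on All Slates in Almost $n/\sqrt{\varepsilon}$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Two multinomial logit models (MNLs) can nearly agree on a full catalog of $n$ items and still disagree sharply on a smaller slate. Their largest disagreement, $d_1$ in $\ell_1$-norm or $d_\infty$ in $\ell_\infty$-norm, is NP-hard to compute. Known algorithms achieve additive error $\varepsilon$, in expected time $n^{O(1/\varepsilon^2)}$ for $d_1$ and in time quadratic in $n$ for $d_\infty$. We approximate both distances deterministically, with *relative* error $\varepsilon$, in time $n\log^5 n\cdot\varepsilon^{-1/2-o(1)}$ for arbitrary weights. Lowering the exponent $1/2$, even for additive error and at any polynomial cost in $n$, would solve Subset Sum in time polynomially sublinear in the target. We also find the worst pair of items exactly in $O(n\log n)$ time.

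## 1 Introduction

A choice model predicts which option a user will take from a displayed set, or *slate*. An MNL $M$ (Luce, 1959) assigns weights $w_1,\dots,w_n>0$ to the items and selects $i$ from a slate $S\subseteq[n]$ with probability
$$M_S(i)=\frac{w_i}{w(S)},\qquad\text{where } w(S):=\sum_{j\in S}w_j.$$

**Worst-case distances.** The slates on which a model will be used are often unknown when it is trained. For this reason, Chierichetti et al. (2026a) compare two MNLs through
$$d_1(M,M'):=\max_{\varnothing\ne S\subseteq[n]}\|M_S-M'_S\|_1,\qquad d_\infty(M,M'):=\max_{\varnothing\ne S\subseteq[n]}\|M_S-M'_S\|_\infty .$$
Restricting the second maximum to slates of size two defines $d_\infty^{\rm pair}$.

**Computing the distances.** Chierichetti et al. (2026b) proved that $d_1$ and $d_\infty$ are weakly NP-hard and gave additive approximation schemes for all three measures. To our knowledge, these are the only schemes for the problem. Their scheme for $d_1$ is not fully polynomial, and an additive guarantee says little when the two models are close.

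### 1.1 Contribution 1: Near-Linear Relative Approximation

Our main result (Theorem 2.5) improves both the running time and the type of guarantee. All our algorithms are deterministic.

| Measure | Chierichetti et al. (2026b), additive error $\varepsilon$ | This paper |
|---|---|---|
| $d_1$ | expected $n^{O(1/\varepsilon^2)}$ | relative error $\varepsilon$, $\tilde O(n)\,\varepsilon^{-1/2-o(1)}$ |
| $d_\infty$ | $O(n^2/\varepsilon^3)$ or $\tilde O(n^2/\varepsilon+n/\varepsilon^3)$ | relative error $\varepsilon$, $\tilde O(n)\,\varepsilon^{-1/2-o(1)}$ |
| $d_\infty^{\rm pair}$ | $O((n/\varepsilon)\log n)$ | exact, $O(n\log n)$ |

The proof has three steps. First, the two sides of a worst slate can be chosen independently, even if they overlap. Second, each side reduces to knapsack problems with a quadratic penalty, and every item occurs in few of them. Third, we solve these problems without accumulating a rounding error for every item.

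### 1.2 Contribution 2: A Matching Reduction from Subset Sum

We quantify the hardness construction of Chierichetti et al. (2026b) and extend it to many instances at once (Theorem 2.1). This has two consequences for any constant $\delta\in(0,1/2)$, even for additive error.

- Time $\mathrm{poly}(n)\,\varepsilon^{-1/2+\delta}$ would solve Subset Sum with target $T$ in time $\mathrm{poly}(n)\,T^{1-2\delta}$.
- Time $O((n/\sqrt\varepsilon)^{1-\delta})$ on floating-point weights would decide whether a collection of Subset Sum instances contains a yes-instance in time $\tilde O(n+(nT)^{1-\delta})$. Here $n$ counts the numbers in the whole collection.

We know of no such algorithm for either task. Related work and the omitted proofs are in the appendices.

## 2 Algorithms for Distance Approximation

Let $w$ and $v$ be the weights of $M$ and $M'$. Assume $n\ge2$ and $\varepsilon\le1/4$, and take $\log$ to base two. We write $\Gamma$ for any factor bounded by
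$$2^{O\left(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\right)}=\varepsilon^{-o(1)}.$$
Running times count arithmetic operations and comparisons; Appendix B discusses bit lengths. A set in a computed family is stored as its totals together with pointers. Any one such set can be listed within the stated time.

We start with the reduction (see Appendix B).

**Theorem 2.1.** *Consider a collection of Subset Sum instances consisting of $n$ positive integers in total, targets included, each at most $T$. In near-linear time one can construct two MNLs on $[n]$ such that:*

- *if some instance is a yes-instance, then $d_\infty=d_1/2=1/3$;*
- *otherwise, $d_\infty\le d_1/2\le \frac13-\frac1{54(T+1)^2}$.*

*Each weight is an integer at most $4T$ times a power of two with an $O(\log(nT))$-bit exponent. For a single instance, this power is $1$.*

The algorithms treat sets as points in the plane. Put $z_i=(w_i,v_i)$ and $z(A)=\sum_{i\in A}z_i$. For $z=(x,y)\in\mathbb R_{\ge0}^2$ and $z'=(x',y')\in\mathbb R_{>0}^2$, define
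$$\varphi(z,z'):=\frac{x}{x+x'}-\frac{y}{y+y'}=\frac{xy'-x'y}{(x+x')(y+y')}.$$
This function is strictly increasing in $x$ and strictly decreasing in $y$. On positive points it is antisymmetric.

### 2.1 Exact Algorithm for $d_\infty^{\rm pair}$

Maximizing $|\varphi(\cdot,z')|$ over a finite set amounts to shooting two rays inside a three-dimensional polyhedron (see Appendix C).

**Theorem 2.2.** *A set $Z$ of $N$ positive points can be preprocessed in $O(N\log N)$ time so that, for any positive $z'$, a maximizer of $|\varphi(z,z')|$ over $z\in Z$ is found in $O(\log N)$ time. In particular, $d_\infty^{\rm pair}(M,M')$ can be computed exactly in $O(n\log n)$ time.*

### 2.2 Algorithm for Approximating $d_1$ and $d_\infty$

By the definition of total variation distance, $d_1/2$ is the maximum of $\varphi(z(A),z(B))$ over *disjoint* nonempty sets $A,B$. Disjointness turns out to be unnecessary.

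**Lemma 2.3.** *Let $A,B\subseteq[n]$ be nonempty and let $S=A\cup B$. Then $|\varphi(z(A),z(B))|\le\frac12\|M_S-M'_S\|_1$. If $A=\{i\}$, then also $|\varphi(z_i,z(B))|\le|M_S(i)-M'_S(i)|$. Consequently,*
$$d_1=2\max_{A,B\ne\varnothing}|\varphi(z(A),z(B))|,\qquad d_\infty=\max_{i,\;B\ne\varnothing}|\varphi(z_i,z(B))|.$$

It therefore suffices to find one small family that contains a nearly best response to every point $z'$.

**Theorem 2.4.** *In time $n\log^5n\cdot\varepsilon^{-1/2}\Gamma$ one can compute a family $\mathcal K$ of at most $n\log^3n\cdot\varepsilon^{-1/2}\Gamma$ nonempty sets such that, for every $z'\in\mathbb R^2_{>0}$,*
$$\max_{A\in\mathcal K}|\varphi(z(A),z')|\ge(1-\varepsilon)\max_{A\subseteq[n]}|\varphi(z(A),z')|.$$

Both statements are proved in Appendix D. They give the main theorem.

**Theorem 2.5.** *Given the weights of two MNLs on $[n]$ and $\varepsilon\in(0,1/4]$, a deterministic algorithm running in time*
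$$\frac{n\log^5n}{\sqrt\varepsilon}\cdot2^{O\left(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\right)}$$
*returns slates $S$ and $S'$ with*
$$\|M_S-M'_S\|_1\ge(1-\varepsilon)\,d_1(M,M'),\qquad\|M_{S'}-M'_{S'}\|_\infty\ge(1-\varepsilon)\,d_\infty(M,M').$$

*Proof.* Compute $\mathcal K$ with accuracy $\varepsilon/2$ and preprocess its points by Theorem 2.2.

Take a pair of sets attaining $d_1/2$ in Lemma 2.3. By Theorem 2.4 and antisymmetry, we can replace first one set and then the other by members of $\mathcal K$, keeping at least a fraction $(1-\varepsilon/2)^2\ge1-\varepsilon$ of $|\varphi|$. One query per member of $\mathcal K$ finds the best pair $A,B\in\mathcal K$. By Lemma 2.3, $S=A\cup B$ is as required.

For $d_\infty$, only the set $B$ needs replacing. Query every $z_i$, and return $S'=B\cup\{i\}$ for the best pair $(i,B)$. □

## 3 Knapsack with a Quadratic Penalty

Theorem 2.4 rests on the following problem. Each item $a$ has a size $s_a>0$ and a profit $p_a\in[0,s_a]$. Define
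$$f_{\mu,K}(A):=p(A)+\mu\,s(A)-K\,s(A)^2,\qquad f_\mu:=f_{\mu,1}.$$

Because the penalty is smooth, a grid of spacing $\sqrt\varepsilon$ in $\mu$ costs only $O(\varepsilon)$ in value. A dynamic program, however, would pay this cost once per item.

To avoid this, we process the items in blocks. Inside a block, each grid point keeps a short list of solutions for the earlier blocks. Their scores are recomputed at every step from recursive summaries of the current block, so errors do not build up. A good solution can drop out of a list only if every solution on that list is nearly as good. A hitting set for the lists then contains a substitute, and we repeat the pass on this smaller set. This yields the following (see Appendix E).

**Theorem 3.1.** *Given $m$ items, in time $O(m\log m)+m\,\varepsilon^{-1/2}\Gamma$ one can compute a family $\mathcal F$ of at most $\varepsilon^{-1/2}\Gamma$ sets such that, for every $\mu\le1$,*
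$$\max_{F\in\mathcal F}f_\mu(F)\ge\max_{A\subseteq[m]}f_\mu(A)-\varepsilon .$$

## 4 Conclusions, Limitations, and Future Work

For any fixed relative accuracy, a worst slate can be found in near-linear time. The output also certifies an upper bound on the distance, namely its error divided by $1-\varepsilon$.

**Limitations.** We have not implemented the algorithm, and its constants are large. Theorem 2.1 shows optimality only relative to Subset Sum and is not an unconditional lower bound. It remains open whether $\Gamma$ can be made polylogarithmic.

## References

A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. In *SODA*, 2019.

P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 2004.

D. Aingworth, C. Chekuri, P. Indyk, and R. Motwani. Fast estimation of diameter and shortest paths (without matrix multiplication). *SIAM J. Comput.*, 1999.

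L. Chen, J. Lian, Y. Mao, and G. Zhang. A nearly quadratic-time FPTAS for knapsack. In *STOC*, 2024.

L. Chen, J. Lian, Y. Mao, and G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809, 2026.

F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. In *ICALP*, 2026a.

F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Beyond the full slate: Evaluating MNL algorithms on all slates. In *NeurIPS*, 2026b.

M. Deng, X. Mao, and Z. Zhong. On problems related to unbounded SubsetSum: A unified combinatorial approach. In *SODA*, 2023.

D. P. Dobkin and D. G. Kirkpatrick. Determining the separation of preprocessed polyhedra: A unified approach. In *ICALP*, 1990.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

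W. Feng, L. Liu, and T. Liu. On deterministically approximating total variation distance. In *SODA*, 2024.

Y. Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975.

C. Jin. 0-1 knapsack in nearly quadratic time. In *STOC*, 2024.

M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

X. Mao. $(1-\varepsilon)$-approximation of knapsack in nearly quadratic time. In *STOC*, 2024.

F. P. Preparata and S. J. Hong. Convex hulls of finite sets of points in two and three dimensions. *Commun. ACM*, 1977.

L. Roditty, M. Thorup, and U. Zwick. Deterministic constructions of approximate distance oracles and spanners. In *ICALP*, 2005.

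M. Thorup and U. Zwick. Approximate distance oracles. *J. ACM*, 2005.

## A Related Work

The closest work is that of Chierichetti et al. (2026b), who introduced the evaluation problem and its connection to Knapsack. For $d_1$, they enumerate heavy items and round a linear program. For $d_\infty$, they call a Knapsack approximation scheme $\Theta(n/\varepsilon)$ times.

Knapsack can be approximated in time $\tilde O(n+\varepsilon^{-2})$ (Chen et al., 2024; Mao, 2024). Chen et al. (2026) replace the exponent $2$ by that of $(\min,+)$-convolution. Even a linear-time Knapsack scheme would leave the above reduction at $\Omega(n^2/\varepsilon)$.

Relative approximations of total variation distance are known for product distributions and other structured models (Feng et al., 2024; Fu, 2026). These concern one fixed pair of distributions and do not maximize over conditioning sets.

Abboud et al. (2019) ruled out both Subset Sum speedups of Section 1.2 under the Strong Exponential Time Hypothesis. That hypothesis, in its fixed-width form, has since been reported refuted (see Kundu et al., 2026). We therefore state Theorem 2.1 only as a reduction.

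Several of our ingredients are adapted from earlier work:

- Obtaining error $\varepsilon$ from a grid of spacing $\sqrt\varepsilon$ and curved test functions goes back to Dudley (1974), and underlies $\varepsilon$-kernels (Agarwal et al., 2004).
- Short lists combined with nested hitting sets come from approximate shortest paths (Aingworth et al., 1999; Thorup and Zwick, 2005; Roditty et al., 2005).
- Passing candidates between table entries resembles witness propagation (Deng et al., 2023; Jin, 2024).
- The preprocessing in Lemma E.1 follows Ibarra and Kim (1975).

## B Hardness of Approximating $d_1$ and $d_\infty$

*Proof of Theorem 2.1.* We place copies of the gadget of Chierichetti et al. (2026b, Theorem B.2) at separated scales. Let $C\in[2nT,4nT)$ be a power of two. In the $j$th instance, each number $a$ becomes an *ordinary* item $C^{j-1}(2a,2a)$, and the target $t$ becomes a *special* item $C^{j-1}(4t,t)$.

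Suppose the ordinary items of a slate $S$ sum to $(2\alpha,2\alpha)$ and its special items sum to $(4\kappa,\kappa)$. The ratio $w_i/v_i$ is constant within each kind, so
$$\tfrac12\|M_S-M'_S\|_1=\frac{2\kappa}{2\kappa+\alpha}-\frac{\kappa}{\kappa+2\alpha}=\frac13-\frac{2(\kappa-\alpha)^2}{3(2\kappa+\alpha)(\kappa+2\alpha)}.\tag{1}$$
Thus $d_\infty\le d_1/2\le1/3$. A yes-instance gives a slate with $\kappa=\alpha$ and a single special item, whose error is $1/3$.

Suppose there is no yes-instance. Rescale so that the highest instance meeting $S$ has scale $1$. Its contributions to $\kappa$ and $\alpha$ are distinct integers, and the lower instances contribute at most $nT/C\le1/2$ in total. Hence $|\kappa-\alpha|\ge1/2$ and $\kappa\le T+1/2$, so
$$\frac{|\kappa-\alpha|}{\max\{\kappa,\alpha\}}\ge\frac{|\kappa-\alpha|}{\kappa+|\kappa-\alpha|}\ge\frac1{2(T+1)}.$$
The last denominator in (1) is at most $27\max\{\kappa,\alpha\}^2$, which gives the claimed gap. □

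**Bit lengths.** Take $\varepsilon$ to be a power of two. Every number in our algorithms is a constant-size rational expression in subset sums of the weights and in $O(\log(n/\varepsilon))$-bit integers. For $b$-bit integer weights, all numbers therefore have $O(b+\log(n/\varepsilon))$ bits.

For the floating-point weights of Theorem 2.1, additive error is achievable with polylogarithmic overhead per operation. The active items at each anchor (Appendix D) have polynomially bounded ratios, so they can be handled exactly. The sums $z(U_i)$ and the final points can be kept to relative precision $\varepsilon$, which changes $\varphi$ by $O(\varepsilon)$. The remaining tests are signs of constant-size polynomials in floating-point numbers, which can be evaluated exactly.

## C Omitted Proofs from Section 2.1

We use the following ray-shooting result (Preparata and Hong, 1977; Dobkin and Kirkpatrick, 1990). An intersection of $N$ halfspaces in $\mathbb R^3$ can be preprocessed deterministically in $O(N\log N)$ time. Afterwards, for any ray from an interior point, one can find in $O(\log N)$ time a first bounding plane that it meets, or report that there is none.

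*Proof of Theorem 2.2.* Preprocess
$$\Pi=\{(a,b,c):\ xy+ax+by+c\ge0\ \text{ for all }(x,y)\in Z\}.$$
Given $z'$, let $q(u)=((1-u)y',\,(1+u)x',\,x'y')$. At $q(u)$, the constraint of $z=(x,y)$ reads
$$(x+x')(y+y')\bigl(1-u\,\varphi(z,z')\bigr)\ge0.$$
Hence $q(0)$ is interior, and this constraint becomes tight at $u=1/\varphi(z,z')$. Shoot the rays $u>0$ and $u<0$, and return the hit with the smaller $|u|$. If there is no hit, all values of $\varphi$ are zero.

Finally, $d_\infty^{\rm pair}=\max_{i,j}|\varphi(z_i,z_j)|$, which takes $n$ queries. □

## D Omitted Proofs from Section 2.2

*Proof of Lemma 2.3.* For a distribution $\pi$ on $S$, let $g(\pi)=\pi(A)/(\pi(A)+\pi(B))$. Then $\varphi(z(A),z(B))=g(M_S)-g(M'_S)$. Since $\pi(A)+\pi(B)\ge1$,
$$\frac{\partial g}{\partial\pi_k}=\frac{(1-g)\mathbf 1[k\in A]-g\,\mathbf 1[k\in B]}{\pi(A)+\pi(B)}\in[-g,\,1-g].$$
The vector $e=M_S-M'_S$ sums to zero, and the partial derivatives lie in an interval of length one. Thus $|\nabla g\cdot e|\le\frac12\|e\|_1$ along the segment from $M'_S$ to $M_S$. Integrating proves the first bound.

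Let $A=\{i\}$. If $i\notin B$, the second bound is an equality. If $i\in B$, then $g(\pi)=\pi_i/(1+\pi_i)$, which is $1$-Lipschitz in $\pi_i$.

For the two identities, these bounds give one direction. For the other, split a worst slate into two disjoint sets. □

We next extend Theorem 3.1 to an unknown linear objective in the plane. For a linear function $s$, write $s_a=s(z_a)$ and $s(A)=s(z(A))$.

**Lemma D.1.** *Let $z_1,\dots,z_m\in\mathbb R^2$, and let $s$ be a linear function that is positive on each of them. In time $m\log^2(2m)\,\varepsilon^{-1/2}\Gamma$ one can compute a family $\mathcal F$ of at most $\log(2m)\,\varepsilon^{-1/2}\Gamma$ sets with the following property.*

*Let $\ell$ be any linear function such that $|\ell(z(E))|\le1$ whenever $s(E)\le2$. For every $A$ with $s(A)\le1$, some $F\in\mathcal F$ satisfies*
$$\ell(\Delta)-s(\Delta)^2\ge-\varepsilon,\qquad\text{where }\Delta=z(F)-z(A).$$

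*Proof.* It suffices to obtain error $O(\varepsilon)$. Discard items of size above $1$, and return $\{\varnothing\}$ if none remain. If the total size is below $1$, scale $s$ up until it equals $1$. This preserves the hypotheses and strengthens the conclusion.

Greedily choose $E_0$ with $1\le s(E_0)\le2$. Let $h$ be a nonzero linear function vanishing at $z(E_0)$. We can write $\ell=\alpha h+\beta s$, and evaluating at $z(E_0)$ gives $|\beta|\le1$. If $h$ vanishes on all items, we may take $\alpha=0$. Otherwise, normalize so that $\max_a|h(z_a)|=1$, which gives $|\alpha|\le2$.

**Construction.** Try $\lambda=0$ and every $\lambda=\pm2^{-j}$ with $\varepsilon/(2m)\le2^{-j}\le1$. Put $q_a=\lambda h(z_a)$ and $E^+=\{a:q_a>14s_a\}$. Call $a$ *free* if $-3s_a\le q_a\le14s_a$. Apply Theorem 3.1 to the free items, with sizes $s_a/17$ and profits $(q_a+3s_a)/17^2$. For each returned set $Y$, add $E^+\cup Y$ to $\mathcal F$. There are $O(\log(m/\varepsilon))$ values of $\lambda$, which gives the time and size bounds.

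**Correctness.** If $|\alpha|\ge\varepsilon/m$, choose $\lambda$ with $\alpha=c\lambda$ and $c\in[1,2]$. Otherwise choose $\lambda=0$ and $c=1$, and note that $|\alpha h(\Delta)|\le\varepsilon$. Define
$$g(E)=q(E)+\mu s(E)-s(E)^2,\qquad\mu=\beta/c+2s(A)\in[-1,3].$$
For every $F$,
$$\ell(\Delta)-s(\Delta)^2\ge c\,\bigl(g(F)-g(A)\bigr)-\varepsilon.\tag{2}$$

Let $E^*$ maximize $g$, and put $\sigma=s(E^*)$. This set splits into at most $\sigma+1$ pieces of size at most $2$, so $|\ell(z(E^*))|\le\sigma+1$ and $|q(E^*)|\le2\sigma+1$. Hence $0\le g(E^*)\le5\sigma+1-\sigma^2$, and $\sigma<6$.

Adding or removing one item cannot improve $E^*$. Therefore
$$a\notin E^*\ \Rightarrow\ q_a\le(2\sigma+s_a-\mu)s_a\le14s_a,\qquad a\in E^*\ \Rightarrow\ q_a\ge(2\sigma-s_a-\mu)s_a\ge-3s_a.$$
So $E^*$ consists of $E^+$ and some free items. For a set $Y$ of free items,
$$g(E^+\cup Y)=g(E^+)+17^2f_{\mu'}(Y),\qquad\mu'=\frac{\mu-3-2s(E^+)}{17}\le0,$$
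where $f$ uses the rescaled sizes and profits. By Theorem 3.1, some $F\in\mathcal F$ has $g(F)\ge g(E^*)-17^2\varepsilon\ge g(A)-17^2\varepsilon$. Substituting in (2) completes the proof. □

*Proof of Theorem 2.4.* Fix $z'$ and let $\Lambda=\max_A|\varphi(z(A),z')|$. We include all singletons in $\mathcal K$, which handles $\Lambda=0$. Exchanging the two coordinates negates $\varphi$, so by running the construction twice we may assume that $\Lambda=\varphi(z(A^*),z')>0$ for some $A^*$. The construction does not depend on $z'$.

**Construction.** Sort the items so that $v_1\le\dots\le v_n$, and put $W_i=\max_{a\le i}w_a$. Cut $[n]$ greedily into maximal runs in which $W_iv_i$ is at most twice its value at the start of the run. Call the last index of each run an *anchor*.

Let $\theta=\varepsilon/(200n)$. At an anchor $i$, define for each $a\le i$
$$\tau_a=\min\{w_a/W_i,\ v_a/v_i\}.$$
Call $a$ *active* if $\tau_a\ge\theta$, and *inactive* otherwise. Let $U_i$ consist of the inactive items with $w_a/v_a>W_i/v_i$.

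For all integers $0\le j,k\le\lceil\log(2n)\rceil$, put
$$(X_1,X_2)=(2^jW_i,\,2^kv_i),\qquad s(x,y)=x/X_1+y/X_2.$$
Apply Lemma D.1 to the active items, with this $s$ and accuracy $\varepsilon/200$. If there are no active items, use the family $\{\varnothing\}$. For each returned $F$, add $F\cup U_i$ to $\mathcal K$ unless it is empty.

**Running time.** If $a$ is active at $i$, then $w_av_a\le W_iv_i\le w_av_a/\theta^2$. The product $W_iv_i$ at least doubles every two anchors, so each item is active at $O(\log(n/\varepsilon))$ anchors.

An inactive item stays inactive. We can therefore sweep over the anchors, rescanning the active items and moving newly inactive ones into a balanced search tree. The tree is keyed by $w_a/v_a$ and stores subtree sums, so it yields $z(U_i)$ in $O(\log n)$ time. Summing the bounds of Lemma D.1 over the anchors and the $O(\log^2n)$ pairs $(j,k)$ gives the stated time and size.

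**Locating the optimum.** Write $t=z(A^*)=(t_1,t_2)$ and $i_0=\max A^*$. Clearly $t_2\ge v_{i_0}$. Also $t_1\ge W_{i_0}$, since otherwise the item attaining $W_{i_0}$ would by itself have a larger value of $\varphi$.

Let $i$ be the anchor of the run containing $i_0$, and put $\zeta=(W_i,v_i)$. Then $\zeta/2\le t\le n\zeta$ coordinatewise. Hence some pair $(j,k)$ satisfies
$$2t\le(X_1,X_2)\le4t.$$
Fix this pair. Then $s(t)\le1$ and $s(\zeta)\le2$.

**A quadratic lower bound.** For $z=(x,y)$, let $N(z)=xy'-x'y$ and $Q(z)=(x+x')(y+y')$, and define
$$\Psi(z)=\frac{N(z)-(1-\varepsilon)\Lambda Q(z)}{\Lambda Q(t)},\qquad \ell(z)=\frac{N(z)}{\Lambda Q(t)}-(1-\varepsilon)\left(\frac{x}{t_1+x'}+\frac{y}{t_2+y'}\right).$$
For $z\ge0$, we have $\Psi(z)>0$ exactly when $\varphi(z,z')>(1-\varepsilon)\Lambda$.

Every $\Delta=(\Delta_1,\Delta_2)\in\mathbb R^2$ satisfies $\Delta_1\Delta_2\le X_1X_2\,s(\Delta)^2/4\le4Q(t)s(\Delta)^2$. Expanding $\Psi$ gives
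$$\Psi(t+\Delta)=\varepsilon+\ell(\Delta)-(1-\varepsilon)\frac{\Delta_1\Delta_2}{Q(t)}\ \ge\ \varepsilon+\ell(\Delta)-4s(\Delta)^2.\tag{3}$$

If $0\le z\le8t$ and $|\varphi(z,z')|\le\Lambda$, then $|N(z)|\le64\Lambda Q(t)$, and so
$$|\ell(z)|\le64+16=80.\tag{4}$$
This applies to every subset sum $z$ with $s(z)\le2$. It also applies to $\zeta$: if $b\le i$ attains $W_i$, monotonicity gives $\varphi(z_i,z')\le\varphi(\zeta,z')\le\varphi(z_b,z')$.

**Replacing the optimum.** Split $A^*$ into its active part $A_1$ and its inactive part $A_0$. By (4), Lemma D.1 applies to $\ell/80$. It gives a set $F$ such that $\Delta'=z(F)-z(A_1)$ satisfies
$$\ell(\Delta')-80\,s(\Delta')^2\ge-80\varepsilon/200.$$
Put
$$\tau=\sum_{a\in U_i\setminus A_0}\tau_a-\sum_{a\in A_0\setminus U_i}\tau_a,\qquad \tilde t=t+\Delta'+\tau\zeta=z(F)+z(A_0)+\tau\zeta.$$
Then $|\tau|\le n\theta=\varepsilon/200$. Also $\tilde t\ge0$, because $\tau_a\zeta\le z_a$ for every $a$. By (3) and (4),
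$$\Psi(\tilde t)\ge\varepsilon+\ell(\Delta')-8s(\Delta')^2-80|\tau|-32\tau^2\ge\varepsilon-\frac{192}{200}\varepsilon>0.$$

Finally,
$$z(F\cup U_i)-\tilde t=\sum_{a\in U_i\setminus A_0}(z_a-\tau_a\zeta)-\sum_{a\in A_0\setminus U_i}(z_a-\tau_a\zeta).$$
Each vector $z_a-\tau_a\zeta$ is nonnegative. Its second coordinate vanishes in the first sum, and its first coordinate vanishes in the second sum. By monotonicity,
$$\varphi(z(F\cup U_i),z')\ge\varphi(\tilde t,z')>(1-\varepsilon)\Lambda.$$
In particular $F\cup U_i$ is nonempty, so it belongs to $\mathcal K$. □

## E Omitted Proofs from Section 3

We use three elementary facts. Since $p(A)\le s(A)$, for $K>0$ we have
$$f_{\mu,K}(A)>0\ \Longrightarrow\ 0<Ks(A)<1+\mu.\tag{5}$$
For disjoint $A$ and $E$,
$$f_\mu(A\cup E)=f_{\mu-2s(E)}(A)+f_\mu(E).\tag{6}$$
For any $A,A'$, with $\Delta=s(A')-s(A)$,
$$f_{\mu,K}(A')-f_{\mu,K}(A)=f_{\nu,K'}(A')-f_{\nu,K'}(A)+\bigl(\mu+2(K'-K)s(A)-\nu\bigr)\Delta+(K'-K)\Delta^2.\tag{7}$$

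We first bound the number of items and their sizes.

**Lemma E.1.** *In $O(m\log(m/\varepsilon))$ time, by deleting items and gluing items together, one obtains $m'\le\min\{m,O(\varepsilon^{-5})\}$ items with sizes in $[\varepsilon,2]$. For every $\mu\le1$, the maximum of $f_\mu$ decreases by $O(\varepsilon)$.*

*Proof.* By (5), we need only consider $|\mu|\le1$ and a maximizer $A$ with $s(A)\le2$. Delete items of size above $2$.

Sort the items of size below $\varepsilon$ by decreasing $p_a/s_a$. Glue consecutive ones into bundles of size in $[\varepsilon,2\varepsilon)$, deleting a remainder of size below $\varepsilon$. Suppose the small items of $A$ have total size $\sigma$, and replace them by the longest prefix of bundles of size at most $\sigma$. The size drops by less than $2\varepsilon$. The profit drops by at most $2\varepsilon$, because the fractional prefix of size $\sigma$ is optimal and $p_a\le s_a$.

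Now $A$ has at most $2/\varepsilon$ items. Classify all items by $(\lfloor s_a/\varepsilon^2\rfloor,\lfloor p_a/\varepsilon^2\rfloor)$. In each of the $O(\varepsilon^{-4})$ classes, keep $\lceil2/\varepsilon\rceil$ items, or all of them if there are fewer. Substituting within classes changes $s(A)$ and $p(A)$ by at most $2\varepsilon$ each. Since $\mu s-s^2$ is $O(1)$-Lipschitz on $[0,3]$, the total loss is $O(\varepsilon)$. □

An *$(R,\eta)$-summary* of an item set $I$ is a family $\mathcal H$ of subsets of $I$, containing $\varnothing$, such that
$$\max_{H\in\mathcal H}f_{\mu,K}(H)\ge f_{\mu,K}(A)-\eta\,s(A)\qquad\text{for all }A\subseteq I,\ \mu\le R,\ K>0.$$
This property is unchanged when all sizes and profits are multiplied by the same positive number. The next lemma is the main step.

**Lemma E.2.** *Let $R\ge1$ and $0<\delta\le1$. Let $\mathcal G$ be a family of sets containing $\varnothing$, and let $1,\dots,b$ be items lying in none of its members. Suppose we have a $(6R,\eta)$-summary $\mathcal H_k$ of $[k]$ for each $0\le k\le b$, with $\mathcal H_0=\{\varnothing\}$. Let $J$ be an integer with $J>3\ln N$, where*
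$$N:=13(b+1)R/\delta+|\mathcal G|+\sum_k|\mathcal H_k|.$$
*In time $NJ^{O(1)}$ one can compute families $\mathcal P_1,\dots,\mathcal P_b$, each of size $O(J^2R/\delta)$ and containing $\varnothing$. The members of $\mathcal P_k$ have the form $G\cup H$ with $G\in\mathcal G$ and $H\in\mathcal H_k$. For all $\mu\le R$, $G\in\mathcal G$ and $Y\subseteq[k]$,*
$$\max_{P\in\mathcal P_k}f_\mu(P)\ge f_\mu(G\cup Y)-J\eta\,s(Y)-J\delta^2.$$

*Proof.* **Construction.** Use the grid $\delta\mathbb Z\cap[-6R,6R]$, and put $\gamma_j=(J-j)\eta$ for $0\le j\le J$. Start with $\mathcal G_1=\mathcal G$ and $\mathcal P_k=\{\varnothing\}$. We make passes $j=1,\dots,J$. In pass $j$, the score of $G\in\mathcal G_j$ at step $k$ and grid point $\nu$ is
$$\mathrm{sc}(G;k,\nu)=\max_{H\in\mathcal H_k}\bigl\{f_{\nu,2}(G\cup H)-\gamma_js(H)\bigr\}=f_{\nu,2}(G)+\max_{H\in\mathcal H_k}f_{\nu-4s(G)-\gamma_j,\,2}(H).$$
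Since $\nu-4s(G)-\gamma_j\le6R$, the summary property gives
$$\mathrm{sc}(G;k,\nu)\ge f_{\nu,2}(G\cup Y)-\gamma_{j-1}s(Y)\qquad\text{for all }Y\subseteq[k].\tag{8}$$

For $k=0,\dots,b$ and each grid point $\nu$, the list $\mathcal L(k,\nu)$ holds the $J$ candidates of highest score, or all candidates if there are fewer. The candidates are as follows.

- For $k=0$, they are all members of $\mathcal G_j$.
- For $k\ge1$, they are the members of the lists $\mathcal L(k-1,\nu')$ with $\nu'=\nu$ or $|\nu-\nu'-4s_k|\le\delta$. There are at most four such lists, and repeated candidates are counted once.

For $k\ge1$ and each $G\in\mathcal L(k,\nu)$, add to $\mathcal P_k$ a set $G\cup H$ attaining its score.

Call a list *full* if it has $J$ members. Let $\mathcal G_{j+1}\subseteq\mathcal G_j$ be the greedy hitting set for the full lists of this pass. It is empty if there are none.

**The hitting sets shrink.** If some list is full, then $|\mathcal G_j|\ge J\ge2$. Each greedy choice hits at least a fraction $J/|\mathcal G_j|$ of the remaining full lists. After $\lfloor|\mathcal G_j|/2\rfloor\ge|\mathcal G_j|/3$ choices, at most $Ne^{-J/3}<1$ lists remain. Hence $|\mathcal G_{j+1}|\le|\mathcal G_j|/2$. Since $|\mathcal G|<2^J$, we get $\mathcal G_{J+1}=\varnothing$.

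**Running time.** A score takes one binary search in the upper envelope of the lines $\mu\mapsto f_{\mu,2}(H)$, $H\in\mathcal H_k$. Thus each list with $k\ge1$ takes $J^{O(1)}$ time.

For $k=0$, build a balanced binary tree on $\mathcal G_j$. At each node, store the upper envelope of the lines $\nu\mapsto f_{\nu,2}(G)$ below it. For a given $\nu$, keep a priority queue of subtrees, initially the whole tree. Repeatedly remove the best subtree, descend to its best leaf, and enqueue the siblings along the way. This finds the best $J$ leaves with $O(J\log N)$ envelope queries.

Greedy hitting takes near-linear time in the total length of the lists. The time and size bounds follow.

**Correctness.** Fix $\mu\le R$ and $k_0\in[b]$. Let $V=\max_{P\in\mathcal P_{k_0}}f_\mu(P)\ge0$ and
$$V_j=\max\{f_\mu(G\cup Y)-\gamma_{j-1}s(Y):\ G\in\mathcal G_j,\ Y\subseteq[k_0]\},$$
so that $V_{J+1}=-\infty$. We show that, for $1\le j\le J$,
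$$V_j\le\max\{V,V_{j+1}\}+\delta^2.\tag{9}$$
Iterating gives $V\ge V_1-J\delta^2$, which is the lemma.

We may assume $V_j>0$. Let $(G,Y)$ attain $V_j$. By (5), $|\mu|\le R$ and $s(G\cup Y)\le2R$. For $0\le k\le k_0$, put
$$Y_k=Y\cap[k],\qquad\mu_k=\mu-2s(Y\setminus Y_k),\qquad\nu_k^*=\mu_k+2s(G\cup Y_k),\qquad\nu_k=\delta\lfloor\nu_k^*/\delta\rfloor.$$
Then $|\nu_k^*|\le5R$, so $\nu_k$ is a grid point. The difference $\nu_k^*-\nu_{k-1}^*$ is $4s_k$ if $k\in Y$ and zero otherwise. Consequently, every member of $\mathcal L(k-1,\nu_{k-1})$ is a candidate for $\mathcal L(k,\nu_k)$. We choose an index $k$ and a set $G'$ according to two cases.

*Case 1: $G\in\mathcal L(k,\nu_k)$ for all $0\le k\le k_0$.* Take $k=k_0$ and $G'=G$.

*Case 2: otherwise.* Let $k$ be the first index with $G\notin\mathcal L(k,\nu_k)$. Since $G$ was a candidate, this list is full. Take $G'\in\mathcal L(k,\nu_k)\cap\mathcal G_{j+1}$.

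In both cases, $\mathrm{sc}(G';k,\nu_k)\ge\mathrm{sc}(G;k,\nu_k)$. Let $H'$ be the set attaining the score of $G'$ in the algorithm, and put $Y'=H'\cup(Y\setminus Y_k)$. Then
$$\begin{aligned}
f_\mu(G'\cup Y')-f_\mu(G\cup Y)&=f_{\mu_k}(G'\cup H')-f_{\mu_k}(G\cup Y_k)\\
&\ge f_{\nu_k,2}(G'\cup H')-f_{\nu_k,2}(G\cup Y_k)-\delta^2\\
&\ge\gamma_js(H')-\gamma_{j-1}s(Y_k)-\delta^2.
\end{aligned}$$
The first line is (6). The second is (7) with $K=1$ and $K'=2$, using $(\nu_k^*-\nu_k)\Delta+\Delta^2\ge-\delta^2$. The third follows from (8) and the comparison of scores.

Since $\gamma_j\le\gamma_{j-1}$, we conclude that
$$f_\mu(G'\cup Y')-\gamma_js(Y')\ge V_j-\delta^2.$$
In Case 1, $G'\cup Y'\in\mathcal P_{k_0}$, so the left side is at most $V$. In Case 2, it is at most $V_{j+1}$. This proves (9). □

We now join consecutive blocks into summaries of a longer list.

**Lemma E.3.** *Let $R\ge1$. Let $I$ be a list of items of size at least $\varepsilon$, cut into at most $B$ consecutive blocks. Suppose every prefix of every block has a $(54R,\eta/(2J))$-summary. Then $(R,\eta)$-summaries of all prefixes of $I$ are obtained from $O(\log(2s(I)/\varepsilon))$ applications of Lemma E.2 per block, with $9R$ in place of $R$ and $\delta=1/\lceil\sqrt{BJ/\eta}\,\rceil$, provided $J>3\ln N$ in each application.*

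*Proof.* For each power of two $K'\in[2R/s(I),\,4R/\varepsilon]$, multiply all sizes and profits by $K'$. Starting from $\mathcal G=\{\varnothing\}$, apply Lemma E.2 to the blocks in order, using the last family of each block as $\mathcal G$ for the next.

Consider a prefix ending in the $r$th block, with family $\mathcal P$. We claim that, in the scaled units, every subset $A$ of this prefix and every $\nu\le9R$ satisfy
$$\max_{P\in\mathcal P}f_\nu(P)\ge f_\nu(A)-\tfrac\eta2s(A)-rJ\delta^2.$$
This is trivial for $r=0$. For $r\ge1$, let $Y$ be the part of $A$ in the $r$th block. Apply the claim for $r-1$ to $A\setminus Y$, with slope $\nu-2s(Y)$. By (6), some $G\in\mathcal G$ satisfies
$$f_\nu(G\cup Y)\ge f_\nu(A)-\tfrac\eta2s(A\setminus Y)-(r-1)J\delta^2.$$
Lemma E.2 completes the induction. Since $BJ\delta^2\le\eta$, in the original units the claim gives
$$\max_{P\in\mathcal P}f_{\nu,K'}(P)\ge f_{\nu,K'}(A)-\tfrac\eta2s(A)-\eta/K'.\tag{10}$$

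For each prefix, output the union of its families over all $K'$. To check the summary property, fix $A$, $\mu\le R$ and $K>0$. If $f_{\mu,K}(A)\le0$, the empty set suffices. Otherwise $K<2R/s(A)$ by (5). Choose the power of two $K'\in[2R/s(A),\,4R/s(A))$ and put
$$\nu=\mu+2(K'-K)s(A)\le9R.$$
As $1/K'\le s(A)/2$, the loss in (10) is at most $\eta s(A)$. In (7), the linear term vanishes and the quadratic term is nonnegative. So the same set loses at most $\eta s(A)$ for $f_{\mu,K}$. □

*Proof of Theorem 3.1.* Apply Lemma E.1, and return $\{\varnothing\}$ if no items remain. Put
$$L=\log(1/\varepsilon),\qquad d=\bigl\lceil\sqrt{L/\log L}\,\bigr\rceil,\qquad B=\lceil(m')^{1/d}\rceil,\qquad J=\lceil CL\rceil,$$
where $C$ is a large constant. Recursively split the items into at most $B$ nearly equal consecutive blocks, so that the blocks at depth $d$ are single items. A single item $a$ has the exact summary $\{\varnothing,\{a\}\}$.

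Working upward with Lemma E.3, compute a $(54^j,\ \varepsilon/(2J)^j)$-summary of every prefix of every block at depth $j$. Each block needs $O(L)$ applications of Lemma E.2. Every grid and every family in this process has size at most $\varepsilon^{-1/2}\sqrt B\,J^{O(d)}$. An application to a block of $b$ items therefore has
$$N\le b\,\varepsilon^{-1/2}\sqrt B\,J^{O(d)}.$$
Since $b\le m'=O(\varepsilon^{-5})$, we get $\ln N=O(L+d\log J)=O(L\log C)$, with constants independent of $C$. Thus $J>3\ln N$ once $C$ is large enough.

The blocks at each depth are disjoint, and $B=2^{O(L/d)}$. The total time of the recursion is
$$m'\,\varepsilon^{-1/2}\,2^{O(L/d+d\log J)}\le m\,\varepsilon^{-1/2}\Gamma.$$

Return the $(1,\varepsilon)$-summary at the root, which has at most $\varepsilon^{-1/2}\Gamma$ members. For $\mu\le1$, some maximizer of $f_\mu$ has size at most $2$ by (5), so the summary loses at most $2\varepsilon$. Together with Lemma E.1, the loss is $O(\varepsilon)$. Dividing $\varepsilon$ by a constant finishes the proof. □
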